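# Distortion–Rate Limits for Distributed Multiplication of Correlated Matrices: Tall Matrices at High Resolution and Wide Gaussian Matrices at Every Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders separately compress correlated real matrices $\mathbf A,\mathbf B\in\mathbb R^{m\times l}$, and a receiver estimates $\mathbf A^{\intercal}\mathbf B$ in mean square. We determine the optimal distortion, over all codes, in two regimes. The first is that of tall matrices ($l$ fixed, $m\to\infty$) with i.i.d. row pairs. We find the exact high-resolution limit for every row distribution that has a finite fourth moment and an additive Gaussian component, however small. The second is that of wide matrices ($l/m\to\infty$) with i.i.d. standard Gaussian entry pairs of correlation $\rho$. Here we find the optimal distortion at every sum rate. For the latter source at $R$ bits per entry, the two limits behave as $2(1-\rho^2)^2\,2^{-2R}$ and $2(1-\rho^2)^{1/2}\,2^{-2R}$ as $R\to\infty$. The distortion–rate function therefore depends on the shape of the matrices, unlike that of independent Gaussian matrices.

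**Index Terms.** Distributed computation, distributed matrix multiplication, multiterminal source coding, lattice quantization, rate–distortion theory.

## I. Introduction

The factors of a large matrix product are often held by different nodes, and moving them can cost more than multiplying them. The factors are also often dependent, as when two sites record different features of the same samples. It is then natural to ask how much communication this dependence can save.

Malak [1] studied this question for exact products over finite fields. In her codes, each encoder appends a product of its own submatrices to its data before Körner–Marton coding [2]. The conclusion of [1] proposes the real-valued problem, in which the error of the product is to be found as a function of the quantization rate. For independent Gaussian factors this function was determined by Ordentlich and Polyanskiy [3]. To our knowledge, no matching bounds were known for two encoders with correlated factors. We supply them in two regimes.

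### A. Main Contributions of this Work

Rates are in bits per entry, and the squared error is normalized by $ml^2$.

- **The high-resolution limit for tall matrices.** Let the row pairs $(\mathbf a,\mathbf b)$ be i.i.d., with a finite fourth moment and an additive Gaussian component. With $l$ fixed, let $m\to\infty$ and then $R_1,R_2\to\infty$. The optimal distortion is
$$(1+o(1))\big(c_12^{-2R_1}+c_22^{-2R_2}\big),\qquad c_1=\tfrac1{2\pi e}\,2^{\frac2l h(\mathbf a|\mathbf b)+\mathbb E\log v_1(\mathbf a)} .$$
Here $v_1(\mathbf a)$ is the per-entry conditional variance of $\mathbf b$ given $\mathbf a$, and $c_2$ is defined symmetrically (Theorems 1 and 3). Both encoders pay only a conditional entropy, although the source need have no algebraic symmetry.

- **The limit at every sum rate for wide Gaussian matrices.** Let the entry pairs be i.i.d. standard Gaussian with correlation $\rho$, and let $l/m\to\infty$. The optimal distortion at sum rate $2R$ tends to the lower convex envelope of
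$$R\mapsto 1-\Big(1-\sqrt{(1-\rho^2)2^{-4R}+\rho^22^{-8R}}\Big)^2$$
(Theorems 2 and 4). At $\rho=0$ this is the function of [3]. Berger–Tung coding with time sharing attains it, so structured codes give no further gain in this regime.

- **The role of shape.** For this Gaussian source at high resolution, correlation saves each encoder $\log\frac1{1-\rho^2}$ bits per entry for tall matrices. It saves exactly one quarter of that for wide matrices (Example 1).

The converses apply to arbitrary encoders and blocklengths. We do not determine the limit for tall matrices at moderate rates, or for shapes between the two regimes.

### B. Related Work and Connections to the State of the Art

*a) Unstructured coding.* Berger–Tung coding [4] combines quantization with Slepian–Wolf binning [5]. It is optimal for reproducing a Gaussian pair [6], and for smooth sources at high resolution [7]. Step 2 in the proof of Theorem 4 adapts the converse of [6], in the estimation-theoretic form of [8]. Step 1 uses the conditioning technique of [9], [10]. Factors of the form $2^{\mathbb E\log v}$ are familiar from functional quantization [11].

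*b) Coding below the Slepian–Wolf sum rate.* Linear codes [2] and lattice codes [12] can beat binning when the receiver wants a linear function. In the estimation problem of Han and Amari [13], linear codes give such a gain for symmetric sources [14]. The factor $(1-\rho^2)^2$ also appears in a one-way protocol for estimating a correlation [15]. Our code for tall matrices rests on two known observations. An unordered list is cheaper to describe than an ordered one [16], and two correlated lists can be aligned without their labels [17], [18].

*c) Quantized matrix multiplication.* The lower bounds of [3] concern independent factors, and in the Gaussian case their value does not depend on the shape. Ang, Kim and Pilanci [19] treat correlated entries at high rate, but optimize over scalar quantizers. Our encoders also send a product that each can compute locally, in the spirit of the non-linear terms of [1].

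### C. Organization

Section II states the model. Section III gives the codes, Section IV proves the matching converses, and Section V concludes.

**Notation.** Logarithms are to base 2, and $H$ and $h$ denote discrete and differential entropy. The norm $\|\cdot\|$ is Euclidean or Frobenius. For random arrays, $\langle X,Y\rangle$ is the expected entrywise inner product, $\|X\|_2^2=\langle X,X\rangle$, and $\operatorname{Var}X=\|X-\mathbb EX\|_2^2$. Rows are written as column vectors, so that $\mathbf A^{\intercal}\mathbf B=\sum_i\mathbf a_i\mathbf b_i^{\intercal}$.

## II. System Model and Problem Statement

Let $(\mathbf A_t,\mathbf B_t)$, $t=1,\dots,n$, be i.i.d. instances of a pair of $m\times l$ matrices with known distribution.

**Definition 1 (Codes and distortion).** In a code with rates $(R_1,R_2)$, the message $M_1$ is a function of $(\mathbf A_t)_t$, the message $M_2$ is a function of $(\mathbf B_t)_t$, and $M_j$ takes at most $2^{nmlR_j}$ values. The receiver forms estimates $\hat{\mathbf T}_t(M_1,M_2)$, with distortion
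$$D=\frac1{nml^2}\sum_{t=1}^n\mathbb E\|\mathbf A_t^{\intercal}\mathbf B_t-\hat{\mathbf T}_t\|^2 .$$
Let $D_{m,l}(R_1,R_2)$ be the infimum of $D$ over all $n$ and all codes. For fixed $l$, let $D_{\rm tall}=\limsup_{m\to\infty}D_{m,l}$.

Both functions are nonincreasing in the rates, and time sharing across instances makes them convex.

**Assumption 1 (Smooth rows).** The row pairs are i.i.d. copies of
$$(\mathbf a,\mathbf b)=(\bar{\mathbf a},\bar{\mathbf b})+\sqrt\tau\,\mathbf g .$$
Here $\tau>0$, the vector $(\bar{\mathbf a},\bar{\mathbf b})\in\mathbb R^{2l}$ has a finite fourth moment, and $\mathbf g$ is an independent standard Gaussian vector.

This covers every nonsingular Gaussian law and every finite mixture of such laws. Define
$$v_1(\mathbf a)=\tfrac1l\,\mathbb E\big[\|\mathbf b-\mathbb E[\mathbf b|\mathbf a]\|^2\,\big|\,\mathbf a\big],\qquad c_1=\tfrac1{2\pi e}\,2^{\frac2lh(\mathbf a|\mathbf b)+\mathbb E\log v_1(\mathbf a)},$$
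and define $v_2(\mathbf b)$ and $c_2$ by exchanging $\mathbf a$ and $\mathbf b$. The entropies are finite, $v_j\ge\tau$ and $\mathbb Ev_j<\infty$, so $0<c_j<\infty$. Put
$$\Phi(R_1,R_2)=c_12^{-2R_1}+c_22^{-2R_2}.$$

**Assumption 2 (Elementwise Gaussian source).** The pairs $(a_{ij},b_{ij})$ are i.i.d. and jointly Gaussian, with zero means, unit variances and correlation $\rho\in(-1,1)$.

This is the real counterpart of the elementwise binary model of [1], and it implies Assumption 1. Changing the sign of $\mathbf B$ if necessary, we take $\rho\ge0$. For real $r$, put
$$d_\rho(r)=\sqrt{(1-\rho^2)2^{-4r}+\rho^22^{-8r}} .$$
Let $\Gamma_\rho$ be the lower convex envelope of $1-(1-d_\rho)^2$ on $[0,\infty)$. It is nonincreasing, and continuous on $(0,\infty)$.

## III. Achievability

### A. Unordered Lists in Place of Binning

We use the following standard fact. If $S_L$ is a sum of $L$ i.i.d. centered square-integrable vectors, then the variables $\|S_L\|^2/L$ are uniformly integrable. This follows from the central limit theorem, since their means equal the mean of the limit.

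**Lemma 1 (Estimating a sum from two lists).** *Let $(U_i,V_i)$ be i.i.d. copies of a countably valued pair with $H(U,V)<\infty$, and let $F(U,V)$ be a square-integrable vector. For every $\epsilon>0$ there is a $K$ with the following property. The sequences $U^K$ and $V^K$ can be separately described with $K(H(U|V)+\epsilon)$ and $K(H(V|U)+\epsilon)$ bits, so that $\sum_{i\le K}F(U_i,V_i)$ is estimated with an error of mean zero and variance at most $\epsilon K$.*

*Proof.* We may assume $\mathbb EF=0$. Put $\eta=\epsilon/6$, $I=I(U;V)$, $k=\lceil2^{L(I-4\eta)}\rceil$ and $K=kL$, with $L$ large. Cut the data into $k$ segment pairs $(\mathbf u_j,\mathbf v_j)$ of length $L$. Write $F_L$ for the sum of $F$ along a segment pair.

Call $\mathbf u$ typical if $|{-\frac1L}\log P(\mathbf u)-H(U)|\le\eta$, and likewise for $\mathbf v$ and $(\mathbf u,\mathbf v)$. Let $\mathcal T$ be the set of pairs that satisfy all three conditions and have $\|F_L\|\le L$. Then $P(\mathcal T)\to1$ as $L\to\infty$.

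**Encoding:** Each encoder sends the multiset of its typical segments, without their positions. There are $Q\le2^{L(H(U)+\eta)}$ typical $\mathbf u$. The first encoder therefore needs at most
$$\log\binom{Q+k}{k}\le k\log\big(e(1+Q/k)\big)\le k\big(L(H(U|V)+5\eta)+\log2e\big)$$
bits, which is within the budget for large $L$. The second encoder is symmetric.

**Decoding:** Let $G=F_L\mathbf 1_{\mathcal T}$. The two multisets determine $\sum_{j,j'}G(\mathbf u_j,\mathbf v_{j'})$. This differs from the target by
$$\Psi-\sum_j(F_L\mathbf 1_{\mathcal T^c})(\mathbf u_j,\mathbf v_j),\qquad \Psi=\sum_{j\ne j'}G(\mathbf u_j,\mathbf v_{j'}).\tag{1}$$
The receiver subtracts the mean of (1), which is a known constant.

**Error analysis:** The sum over $j$ in (1) has independent terms. By uniform integrability, its variance is $k\cdot o(L)$.

To bound $\operatorname{Var}\Psi$, note that $P(\mathbf v)\le2^{-L(I-3\eta)}P(\mathbf v|\mathbf u)$ on $\mathcal T$. Let $\nu_j$ count the $j'\ne j$ with $(\mathbf u_j,\mathbf v_{j'})\in\mathcal T$. Given $\mathbf u_j$, it is binomial with mean at most $(k-1)2^{-L(I-3\eta)}\le2^{-\eta L}$. Hence $\mathbb E\nu_j^2\le2\cdot2^{-\eta L}$. The same bound holds for the number $\nu_j'$ of $j'\neq j$ with $(\mathbf u_{j'},\mathbf v_j)\in\mathcal T$.

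Deleting the terms that involve index $j$ changes $\Psi$ by at most $L(\nu_j+\nu'_j)$ in norm. The Efron–Stein inequality [20, Theorem 3.1] thus gives $\operatorname{Var}\Psi\le8kL^22^{-\eta L}$. So (1) has variance $o(K)$. ∎

**Proposition 1 (Quantization without a sum-rate constraint).** *Under Assumption 1, let $\mathbf A,\mathbf B$ have $N$ rows. Let $U$ and $V$ be countably valued functions of $\mathbf A$ and of $\mathbf B$, with $H(U,V)<\infty$. Let $F(U,V)$, $\phi(\mathbf A)$ and $\psi(\mathbf B)$ be square-integrable $l\times l$ matrices. If $NlR_1>H(U|V)$ and $NlR_2>H(V|U)$, then*
$$D_{\rm tall}(R_1,R_2)\le D_*:=\frac{1}{Nl^2}\,\mathbb E\|\mathbf A^{\intercal}\mathbf B-F-\phi-\psi\|^2 .$$

*Proof.* Take $n=1$ and a small $\epsilon>0$. Split the $m$ rows into groups of $N$, and the groups into batches of $K$, with $K$ from Lemma 1. Apply that lemma to each batch.

Each encoder also sends its centered sum of $\phi$, or of $\psi$, over all these groups. It rounds each entry to the nearest integer in $[-m,m]$, which takes $O(\log m)$ bits. The receiver adds the batch estimates and the two rounded sums, and replaces everything else by its mean.

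The error has four parts, with the following $\|\cdot\|_2$ norms:

- the centered residuals of the independent groups contribute at most $\sqrt{ml^2D_*}$;
- the independent batch errors contribute at most $\sqrt{\epsilon m}$;
- rounding contributes $o(\sqrt m)$, by uniform integrability;
- the fewer than $KN$ leftover rows contribute $O(1)$.

Apply the triangle inequality, let $m\to\infty$, and then let $\epsilon\to0$. ∎

### B. Tall Matrices

The next lemma is used in both the code and the converse.

**Lemma 2 (A good estimate nearly determines a finite label).** *Let $\kappa(\mathbf a)$ be a finitely valued measurable function of a random vector $\mathbf a$, and let $\eta>0$. There is a constant $C$ such that every random vector $\hat{\mathbf a}$ satisfies*
$$H(\kappa(\mathbf a)\mid\hat{\mathbf a})\le\eta+C\,\mathbb E\|\mathbf a-\hat{\mathbf a}\|^2 .$$

*Proof.* By Fano's inequality, there is a $C'$ such that the left side is at most $\eta/2+C'P_e$ whenever $\kappa(\mathbf a)$ can be guessed from $\hat{\mathbf a}$ with error probability $P_e$. Choose compact subsets of the level sets of $\kappa$ with total probability at least $1-\eta/(2C')$. They are more than $2r$ apart for some $r>0$. Guessing the set nearest to $\hat{\mathbf a}$ gives $P_e\le\eta/(2C')+r^{-2}\mathbb E\|\mathbf a-\hat{\mathbf a}\|^2$. ∎

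**Theorem 1 (Distributed multiplication of tall matrices).** *Under Assumption 1,*
$$D_{\rm tall}(R_1,R_2)\le(1+o(1))\,\Phi(R_1,R_2)\qquad\text{as }\min(R_1,R_2)\to\infty .$$

*Proof.* Fix $\epsilon>0$. We use two facts about lattices from [21].

1. For large $N$ there is a lattice in $\mathbb R^{N\times l}$ such that a uniform point $\mathbf Z$ of its Voronoi cell has mean zero, identity covariance, and $h(\mathbf Z)\ge Nl(\frac12\log2\pi e-\epsilon)$.
2. If $\mathsf Q$ is the nearest-point map and the dither $\mathbf E$ is uniform on the cell, then $\mathsf Q(\mathbf x+\mathbf E)-\mathbf E-\mathbf x$ has the law of $\mathbf Z$ for every $\mathbf x$.

By dominated convergence, there are finitely valued functions $\bar v_j$ with $\tau\le\bar v_j\le v_j$ and $\mathbb E[v_j/\bar v_j]\le1+\epsilon$. Below, $o(1)$ refers to $\sigma_1,\sigma_2\to0$ with the lattice and the $\bar v_j$ fixed.

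**Encoding:** Let $\mathbf S$ be the $N\times N$ diagonal matrix with entries $s_i=\sigma_1/\sqrt{\bar v_1(\mathbf a_i)}$. Define
$$U=\big(\mathbf S,\ \mathsf Q(\mathbf S^{-1}\mathbf A+\mathbf E)\big),\qquad \hat{\mathbf A}=\mathbf S\big(\mathsf Q(\mathbf S^{-1}\mathbf A+\mathbf E)-\mathbf E\big)=\mathbf A+\mathbf S\mathbf Z .$$
Define $V$ and $\hat{\mathbf B}=\mathbf B+\mathbf S'\mathbf Z'$ in the same way from $\sigma_2$, $\bar v_2$ and an independent dither $\mathbf E'$. By fact 2, the variables $\mathbf Z$, $\mathbf Z'$ and $(\mathbf A,\mathbf B)$ are independent.

**Decoding:** In Proposition 1 take $F=\hat{\mathbf A}^{\intercal}\hat{\mathbf B}$ and
$$\phi=-(\mathbf S\mathbf Z)^{\intercal}\,\mathbb E[\mathbf B|\mathbf A],\qquad \psi=-\mathbb E[\mathbf A|\mathbf B]^{\intercal}\,\mathbf S'\mathbf Z' .$$
For fixed dithers, these are functions of $(U,V)$, of $\mathbf A$ and of $\mathbf B$, respectively. Each encoder thus removes the part of its error that it can predict.

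**Distortion:** The residual $F+\phi+\psi-\mathbf A^{\intercal}\mathbf B$ equals
$$(\mathbf S\mathbf Z)^{\intercal}(\mathbf B-\mathbb E[\mathbf B|\mathbf A])+(\mathbf A-\mathbb E[\mathbf A|\mathbf B])^{\intercal}\mathbf S'\mathbf Z'+(\mathbf S\mathbf Z)^{\intercal}\mathbf S'\mathbf Z' .$$
The three terms are orthogonal given $(\mathbf A,\mathbf B)$. Since $\mathbf Z$ and $\mathbf Z'$ have identity covariance, the average of $D_*$ over the dithers is
$$\mathbb E[s_1^2v_1(\mathbf a_1)]+\mathbb E[s_1'^2v_2(\mathbf b_1)]+\mathbb E[s_1^2s_1'^2]\le(1+\epsilon)(\sigma_1^2+\sigma_2^2)+\frac{\sigma_1^2\sigma_2^2}{\tau^2}.\tag{2}$$

**Rate:** The pairs $(U,\mathbf E)$ and $(\mathbf S,\hat{\mathbf A})$ determine each other, and so do $(V,\mathbf E')$ and $(\mathbf S',\hat{\mathbf B})$. The dithers are independent of the source. Hence
$$\begin{aligned}H(U,V|\mathbf E,\mathbf E')&=I(\mathbf A,\mathbf B;\mathbf S,\hat{\mathbf A},\mathbf S',\hat{\mathbf B})\\&=h(\hat{\mathbf A},\hat{\mathbf B})-h(\hat{\mathbf A}|\mathbf A)-h(\hat{\mathbf B}|\mathbf B)+H(\mathbf S,\mathbf S'|\hat{\mathbf A},\hat{\mathbf B}).\end{aligned}\tag{3}$$
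This is finite, and its last term is $o(1)$ by Lemma 2. Adding independent noise does not decrease entropy, so $h(\hat{\mathbf B}|\mathbf S')\ge h(\mathbf B|\mathbf S')=h(\mathbf B)-H(\mathbf S')$. Therefore
$$H(V|\mathbf E,\mathbf E')=H(\mathbf S')+h(\hat{\mathbf B}|\mathbf S')-h(\hat{\mathbf B}|\mathbf B)\ge h(\mathbf B)-h(\hat{\mathbf B}|\mathbf B).\tag{4}$$

Let $f$ be the density of $(\mathbf A,\mathbf B)$. By Assumption 1, $f(\mathbf x)e^{\|\mathbf x\|^2/2\tau}$ is a mixture of exponentials of linear functions. So $-\ln f(\mathbf x)-\|\mathbf x\|^2/(2\tau)$ is concave. The quantization noise has conditional mean zero, and Jensen's inequality gives
$$h(\hat{\mathbf A},\hat{\mathbf B})\le-\mathbb E\log f(\hat{\mathbf A},\hat{\mathbf B})\le h(\mathbf A,\mathbf B)+\frac{\log e}{2\tau}\,\mathbb E\big[\|\mathbf S\mathbf Z\|^2+\|\mathbf S'\mathbf Z'\|^2\big].$$
The last term is $o(1)$. Also $h(\hat{\mathbf A}|\mathbf A)=h(\mathbf Z)+Nl\,\mathbb E\log s_1$. Subtracting (4) from (3) now yields
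$$\frac{H(U|V,\mathbf E,\mathbf E')}{Nl}\le\frac{h(\mathbf a|\mathbf b)}l-\frac{h(\mathbf Z)}{Nl}-\mathbb E\log s_1+o(1)\le\frac12\log\frac{c_1}{\sigma_1^2}+\epsilon+o(1).$$
The bound for the second encoder is symmetric.

Choose $\sigma_j^2=c_j2^{-2R_j+6\epsilon}$. For large rates, the two normalized conditional entropies are then at most $R_j-\epsilon$. Apply Proposition 1 to each value of the dithers, at rates exceeding the corresponding entropies by $\epsilon$. By convexity and monotonicity, $D_{\rm tall}(R_1,R_2)$ is at most (2), which equals $\big((1+\epsilon)2^{6\epsilon}+o(1)\big)\Phi$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

### C. Wide Matrices

**Theorem 2 (Berger–Tung coding of the factors).** *Under Assumption 2, $D_{m,l}(R,R)\le\Gamma_\rho(R)+2/l$ for all $m$, $l$ and $R>0$.*

*Proof.* Fix a small $\epsilon>0$. At rate $R$ per encoder and for large $n$, a Berger–Tung code reproduces both components of $n$ Gaussian pairs with average squared error at most $d_\rho(R)+\epsilon$ [4], [6].

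Use this code separately at each position $(i,j)$, across the $n$ instances, and reconstruct by conditional means. Different positions are independent. So in each instance, entry $(j,j')$ of $\hat{\mathbf A}^{\intercal}\hat{\mathbf B}$ with $j\ne j'$ has mean squared error
$$\sum_{i=1}^m\big(1-\mathbb E\hat a_{ij}^2\;\mathbb E\hat b_{ij'}^2\big).$$
Apply an independent uniform cyclic shift of the instances at each position. On average over the shifts, this error is at most $m\big(1-(1-d_\rho(R)-\epsilon)^2\big)$. Some fixed choice of shifts does at least as well in total.

Estimate the diagonal entries by their mean, with mean squared error at most $2m$ each. Thus $D_{m,l}(R,R)\le1-(1-d_\rho(R))^2+2/l$. This bound also holds at $R=0$, and convexity completes the proof. ∎

## IV. Converses

### A. Tall Matrices

**Theorem 3 (A high-resolution converse for every $m$).** *Under Assumption 1, for every $\epsilon>0$ there is an $R_0$, depending only on $\epsilon$ and the row distribution, such that*
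$$D_{m,l}(R_1,R_2)\ge(1-\epsilon)\,\Phi(R_1,R_2)\qquad\text{for all }m\text{ and all }R_1,R_2\ge R_0 .$$

*Proof.* **Outline of the proof.** We place two auxiliary matrices between $\mathbf A$ and $\mathbf B$, one close to each. They split off two orthogonal components of the error, one per encoder. We then show that revealing the matrix close to $\mathbf A$ adds little information, because any accurate code already allows $\mathbf A$ to be estimated from $M_1$ and the matrix close to $\mathbf B$.

Fix a code with distortion $D$. Stack its instances into matrices $\mathbf A,\mathbf B$ with $K=nm$ rows. For stacked matrices write $\mathbf X\star\mathbf Y=(\mathbf X_t^{\intercal}\mathbf Y_t)_t$. The error $\mathcal E=\mathbf A\star\mathbf B-\hat{\mathbf T}$ satisfies $\|\mathcal E\|_2^2=Kl^2D$.

For $0<\theta<\tau$, split the Gaussian component of each row pair:
$$(\mathbf w,\mathbf w')=(\bar{\mathbf a},\bar{\mathbf b})+\sqrt{\tau-\theta}\,\mathbf g_0,\qquad(\mathbf a,\mathbf b)=(\mathbf w,\mathbf w')+\sqrt\theta\,\mathbf g_1 .$$
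Here $\mathbf g_0,\mathbf g_1$ are independent standard Gaussian vectors. The stacked matrices form a Markov chain $\mathbf A-\mathbf W-\mathbf W'-\mathbf B$. Let $v^\theta(\mathbf w)\ge\tau-\theta$ be the per-entry conditional variance of $\mathbf w'$ given $\mathbf w$.

**Step 1: The two errors add.** Let $\boldsymbol\Xi=\mathbf A-\mathbb E[\mathbf A|M_1,\mathbf W]$ and $\boldsymbol\Delta=\mathbf W'-\mathbb E[\mathbf W'|\mathbf W]$, with rows $\boldsymbol\xi_i$ and $\boldsymbol\delta_i$. Put
$$G_1=\boldsymbol\Xi\star\boldsymbol\Delta,\qquad G_2=(\mathbf W-\mathbb E[\mathbf W|\mathbf W'])\star(\mathbf B-\mathbb E[\mathbf B|M_2,\mathbf W']).$$
The Markov chain gives $\mathbb E[\boldsymbol\Xi\mid M_1,\mathbf W,\mathbf W',\mathbf B]=0$. Hence $G_1$ is orthogonal to every square-integrable function of $(M_1,\mathbf W,\mathbf W',\mathbf B)$. These functions include $\hat{\mathbf T}$, $G_2$ and $(\mathbf A-\boldsymbol\Xi)\star\mathbf B$. It follows that
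$$\langle\mathcal E,G_1\rangle=\langle\boldsymbol\Xi\star\mathbf B,\ \boldsymbol\Xi\star\boldsymbol\Delta\rangle=\sum_{i,j}\mathbb E\big[(\boldsymbol\xi_i^{\intercal}\boldsymbol\xi_j)(\mathbf b_i^{\intercal}\boldsymbol\delta_j)\big],$$
where $i,j$ range over rows of a common instance.

Given $(\mathbf A,\mathbf W)$, both $\mathbf b_i^{\intercal}\boldsymbol\delta_j$ and $\boldsymbol\delta_i^{\intercal}\boldsymbol\delta_j$ have mean $l\,v^\theta(\mathbf w_i)\mathbf 1\{i=j\}$. Therefore
$$\langle\mathcal E,G_1\rangle=\|G_1\|_2^2=Kl^2D_1,\qquad D_1:=\frac1{Kl}\sum_i\mathbb E\big[v^\theta(\mathbf w_i)\|\boldsymbol\xi_i\|^2\big].$$
The same holds for $G_2$, with the symmetric quantity $D_2$. Expanding $\|\mathcal E-G_1-G_2\|_2^2\ge0$ gives
$$D\ge D_1+D_2.\tag{5}$$

**Step 2: $\mathbf A$ can be estimated from $M_1$ and $\mathbf W'$.** Let $\boldsymbol\Xi^*=\mathbf A-\mathbb E[\mathbf A|M_1,\mathbf W']$ and $G_3=\boldsymbol\Xi^*\star(\mathbf B-\mathbf W')$. Since $\mathbf B-\mathbf W'$ is independent of $(\mathbf A,\mathbf W')$, we have $\mathbb E[\boldsymbol\Xi^*\mid M_1,\mathbf W',\mathbf B]=0$. The calculation of Step 1 now gives $\langle\mathcal E,G_3\rangle=\|G_3\|_2^2=l\theta\,\mathbb E\|\boldsymbol\Xi^*\|^2$. Hence
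$$\mathbb E\|\boldsymbol\Xi^*\|^2\le KlD/\theta.\tag{6}$$

**Step 3: $\mathbf W$ adds little information.** Fix $\eta>0$. The information $I(\mathbf a;\mathbf w,\mathbf w')=I(\mathbf a;\mathbf w)$ is finite, so some finitely valued $\kappa(\mathbf a)$ satisfies $I(\mathbf a;\mathbf w,\mathbf w'\mid\kappa(\mathbf a))\le\eta$. Let $\boldsymbol\kappa=(\kappa(\mathbf a_i))_i$. Since $M_1$ is a function of $\mathbf A$, the chain rule gives
$$\begin{aligned}I(\mathbf A;\mathbf W|M_1,\mathbf W')&\le H(\boldsymbol\kappa|M_1,\mathbf W')+I(\mathbf A;\mathbf W,\mathbf W'|\boldsymbol\kappa)\\&\le K(2\eta+ClD/\theta).\end{aligned}\tag{7}$$
The second line uses Lemma 2 on each row, together with (6). The constant $C$ depends on $\theta$, $\eta$ and the row distribution, but not on $m$ or the code.

**Step 4: Entropy bounds.** Given $(\mathbf a,\bar{\mathbf b},\mathbf b)$, the vector $\mathbf w'$ is Gaussian with covariance $\frac{\theta(\tau-\theta)}\tau\mathbf I$. Hence
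$$h(\mathbf a|\mathbf b)-h(\mathbf a|\mathbf w')=I(\mathbf a;\mathbf w'|\mathbf b)\le h(\mathbf w'-\mathbf b)-h(\mathbf w'|\mathbf a,\bar{\mathbf b},\mathbf b)=\frac l2\log\frac\tau{\tau-\theta}.$$
By the Markov chain and (7),
$$\begin{aligned}h(\mathbf A|M_1,\mathbf W)&=h(\mathbf A|\mathbf W')-I(\mathbf A;M_1|\mathbf W')-I(\mathbf A;\mathbf W|M_1,\mathbf W')\\&\ge K\Big(h(\mathbf a|\mathbf b)-\frac l2\log\frac\tau{\tau-\theta}-lR_1-2\eta-\frac{ClD}\theta\Big).\end{aligned}$$
In the other direction, scale each $\boldsymbol\xi_i$ by $\sqrt{v^\theta(\mathbf w_i)}$. The Gaussian maximum-entropy bound and Jensen's inequality give
$$h(\mathbf A|M_1,\mathbf W)\le\sum_ih(\boldsymbol\xi_i|\mathbf w_i)\le\frac{Kl}2\big(\log(2\pi eD_1)-\mathbb E\log v^\theta(\mathbf w)\big).$$
Comparing the two bounds,
$$D_1\ge c_12^{-2R_1}\cdot\frac{\tau-\theta}\tau\cdot2^{\mathbb E\log v^\theta(\mathbf w)-\mathbb E\log v_1(\mathbf a)}\cdot2^{-4\eta/l-2CD/\theta}.\tag{8}$$

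**Step 5: Choice of parameters.** Reweight the law of $(\bar{\mathbf a},\bar{\mathbf b})$ by $\exp\big(-\|\mathbf x-\bar{\mathbf a}\|^2/(2(\tau-\theta))\big)$. Then $v^\theta(\mathbf x)$ is $\tau-\theta$ plus the per-entry variance of $\bar{\mathbf b}$ under the new law. By dominated convergence, it is continuous in $(\theta,\mathbf x)\in[0,\tau)\times\mathbb R^l$, and $v^0=v_1$. Fatou's lemma gives
$$\liminf_{\theta\to0}\mathbb E\log v^\theta(\mathbf w)\ge\mathbb E\log v_1(\mathbf a).$$

Choose $\theta$, then $\eta$, and then $D_0>0$ sufficiently small. By (8) and its symmetric version, every code with $D\le D_0$ has $D_j\ge(1-\epsilon)c_j2^{-2R_j}$ for $j=1,2$. By (5), every code therefore satisfies $D\ge\min\{D_0,(1-\epsilon)\Phi\}$. It remains to take $R_0$ with $\Phi(R_0,R_0)\le D_0$. ∎

### B. Wide Matrices

**Theorem 4 (A converse at every sum rate).** *Under Assumption 2, fix $R>0$. As $l/m\to\infty$, uniformly over all rates with $R_1+R_2\le2R$,*
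$$D_{m,l}(R_1,R_2)\ge\Gamma_\rho(R)-o(1).$$

*Proof.* **Outline of the proof.** We reveal a vanishing fraction of the columns. After that, the best estimate of the product is essentially the product of the best estimates of the factors. A two-encoder entropy bound then applies in each of $m$ directions. All $o(1)$ terms are uniform over $n$ and the code.

**Step 1: Revealing a few columns.** Order the column indices by a uniformly random permutation $\pi$. For each $\pi$, let $\mathcal F_k$ be generated by $M_1$, $M_2$ and columns $\pi(1),\dots,\pi(k)$ of all $2n$ matrices. Let $\boldsymbol\alpha$ be column $\pi(l)$ of $\mathbf A_t$, and let $\boldsymbol\beta$ be column $\pi(k+1)$ of $\mathbf B_t$. Define
$$\begin{aligned}C&=\mathbb E[\boldsymbol\alpha^{\intercal}\boldsymbol\beta|\mathcal F_k]-\mathbb E[\boldsymbol\alpha|\mathcal F_k]^{\intercal}\,\mathbb E[\boldsymbol\beta|\mathcal F_k],\\J&=\mathbb E\Big[\big\|\mathbb E[\boldsymbol\alpha|\mathcal F_{k+1}]-\mathbb E[\boldsymbol\alpha|\mathcal F_k]\big\|^2\,\Big|\,\mathcal F_k\Big].\end{aligned}$$
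The increments of the martingale $\mathbb E[\boldsymbol\alpha|\mathcal F_k]$ have total second moment at most $m$. So some $k<\lceil\sqrt{ml}\rceil$ has $\mathbb EJ\le\sqrt{m/l}$, on average over $t$ and $\pi$.

Since $\boldsymbol\beta$ is $\mathcal F_{k+1}$-measurable, the Cauchy–Schwarz inequality gives $C^2\le J\,\mathbb E[\|\boldsymbol\beta\|^2|\mathcal F_k]$. Also $\mathbb EJ^2\le\mathbb E\|\boldsymbol\alpha\|^4\le3m^2$. Hence, for $T\ge2$,
$$\frac{\mathbb EC^2}m\le T\,\mathbb EJ+\sqrt{3\,\mathbb E(\|\boldsymbol\beta\|^2-Tm)_+^2}\le T\,\mathbb EJ+12e^{-T/8}.$$
The last step uses $x_+^2\le32e^{x/4}$ and $\mathbb Ee^{\|\boldsymbol\beta\|^2/4}=2^{m/2}$.

Take $T=(l/m)^{1/4}$. We can then fix $k$ revealed columns so that $\mathbb EC^2=o(m)$, on average over instances and ordered pairs of distinct unrevealed columns.

Write $\mathcal F$ for the resulting $\mathcal F_k$. From now on $\mathbf A_t,\mathbf B_t$ denote the $l'=l-k=(1-o(1))l$ unrevealed columns, and hats denote conditional means given $\mathcal F$. For distinct columns, $\mathbb E(\boldsymbol\alpha^{\intercal}\boldsymbol\beta)^2=m$. The receiver's error on that entry is therefore at least $m-\mathbb E(\hat{\boldsymbol\alpha}^{\intercal}\hat{\boldsymbol\beta}+C)^2$. Summing over these entries,
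$$D\ge1-o(1)-\big(\sqrt\Pi+o(1)\big)^2,\qquad\Pi:=\frac1{nml'^2}\sum_t\mathbb E\|\hat{\mathbf A}_t^{\intercal}\hat{\mathbf B}_t\|^2.\tag{9}$$

For each $t$, choose an $\mathcal F$-measurable orthonormal eigenbasis of $(\hat{\mathbf A}_t\hat{\mathbf A}_t^{\intercal}+\hat{\mathbf B}_t\hat{\mathbf B}_t^{\intercal})/(2l')$. Let $\mathbf e$ denote one of its vectors, with eigenvalue $p\ge0$. Write $\overline{\mathbb E}$ for expectation combined with averaging over $t$ and $\mathbf e$. For symmetric matrices, $\operatorname{tr}(\mathbf P\mathbf Q)\le\frac14\operatorname{tr}\big((\mathbf P+\mathbf Q)^2\big)$. Hence
$$\Pi\le\overline{\mathbb E}\,p^2.\tag{10}$$

**Step 2: The rate spent in each direction.** Put $\lambda=2\rho/(1-\rho^2)$ and
$$\mathbf X_\pm=\frac{\mathbf A\pm\mathbf B}{\sqrt2},\qquad\mathbf Y=\sqrt\lambda\,\mathbf X_++\mathbf N,$$
where $\mathbf N$ is independent standard Gaussian noise. Given $\mathbf Y$, the entries of $\mathbf X_+$ and $\mathbf X_-$ are independent Gaussians with the same variance $1-\rho$. So $\mathbf A$ and $\mathbf B$ are independent given $\mathbf Y$. Because the encoders are separate, they remain independent given $(\mathbf Y,\mathcal F)$.

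Fix $t$ and $\mathbf e$, and let $\mathbf x_\pm$ run over the columns of $\mathbf X_{\pm,t}$. Define the following averages over those columns:
$$d_\pm=\operatorname{avg}\ \operatorname{Var}(\mathbf e^{\intercal}\mathbf x_\pm|\mathcal F),\qquad\gamma=\operatorname{avg}\ \mathbb E\big[\operatorname{Var}(\mathbf e^{\intercal}\mathbf x_\pm|\mathbf Y,\mathcal F)\,\big|\,\mathcal F\big].$$
By the conditional independence, $\gamma$ is the same for both signs. Moreover,
$$\gamma\le d_-,\qquad\gamma\le\frac{d_+}{1+\lambda d_+}.\tag{11}$$
The first bound holds because conditioning reduces variance on average. For the second, estimate $\mathbf e^{\intercal}\mathbf x_+$ linearly from the corresponding coordinate of $\mathbf Y$, and use the concavity of $x/(1+\lambda x)$.

Define $u$ and $r$ by
$$u=\gamma^2(1+\lambda d_+)=(1-\rho^2)2^{-4r}.$$
Each entry triple of $(\mathbf A,\mathbf B,\mathbf Y)$ has entropy $\frac12\log\big((2\pi e)^3(1-\rho^2)\big)$. Applying the Gaussian maximum-entropy bound in the chosen bases,
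$$h(\mathbf Y|\mathcal F)+h(\mathbf X_+,\mathbf X_-|\mathbf Y,\mathcal F)\le nml'\;\overline{\mathbb E}\,\tfrac12\log\big((2\pi e)^3u\big).$$
The revealed columns are independent of $(\mathbf A,\mathbf B,\mathbf Y)$, so $I(\mathbf A,\mathbf B,\mathbf Y;\mathcal F)\le H(M_1,M_2)\le2nmlR$. Hence
$$\overline{\mathbb E}\,r\le Rl/l'.\tag{12}$$

By (11), $\gamma d_+\ge u$ and $d_+-\gamma\ge\lambda\gamma d_+\ge\lambda u$. Therefore
$$\Big(\frac{d_++d_-}2\Big)^2\ge\gamma d_++\Big(\frac{d_+-\gamma}2\Big)^2\ge u+\frac{\lambda^2u^2}4=d_\rho(r)^2.\tag{13}$$

**Step 3: Averaging over directions.** Let
$$\zeta=\mathbb E\Big[\big\|(\mathbf A_t\mathbf A_t^{\intercal}+\mathbf B_t\mathbf B_t^{\intercal})/(2l')-\mathbf I\big\|_{\rm op}\,\Big|\,\mathcal F\Big].$$
For $l'\ge m$, a standard Gaussian $m\times l'$ matrix satisfies $\mathbb E\|\mathbf A_t\mathbf A_t^{\intercal}/l'-\mathbf I\|_{\rm op}^2=O(m/l')$ [22, Theorem 4.6.1]. So $\mathbb E\zeta^2=o(1)$. Splitting conditional second moments into squared means and variances gives
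$$p+\frac{d_++d_-}2\le1+\zeta .$$

Put $r'=r+\frac12\log(1+\zeta)$, so that $d_\rho(r')\le d_\rho(r)/(1+\zeta)$. With (13), we obtain
$$0\le p\le(1+\zeta)\big(1-d_\rho(r')\big).$$
Since $d_\rho$ is strictly decreasing and $d_\rho(0)=1$, this forces $r'\ge0$. It follows that $p^2\le1-\Gamma_\rho(r')+2\zeta+\zeta^2$.

By (12), $\overline{\mathbb E}\,r'\le R+o(1)$. As $\Gamma_\rho$ is convex, nonincreasing and continuous at $R$, Jensen's inequality yields
$$\overline{\mathbb E}\,p^2\le1-\Gamma_\rho(R)+o(1).$$
Combining this with (9) and (10) proves the theorem. ∎

### C. The Resulting Limits

Theorems 1–4 give the following.

**Corollary 1 (Exact limits).** *Under Assumption 1, with $l$ fixed,*
$$\lim_{\min(R_1,R_2)\to\infty}\frac{D_{\rm tall}(R_1,R_2)}{c_12^{-2R_1}+c_22^{-2R_2}}=1 .$$
*Under Assumption 2, for every $R>0$,*
$$\lim_{l/m\to\infty}\ \inf_{R_1+R_2\le2R}D_{m,l}(R_1,R_2)=\lim_{l/m\to\infty}D_{m,l}(R,R)=\Gamma_\rho(R).$$

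**Example 1 (Gaussian sources).** For nonsingular Gaussian rows with conditional covariances $\Sigma_{a|b}$ and $\Sigma_{b|a}$,
$$c_1=(\det\Sigma_{a|b})^{1/l}\cdot\tfrac1l\operatorname{tr}\Sigma_{b|a}.$$
Under Assumption 2 this gives $c_1=c_2=(1-\rho^2)^2$. One factor $1-\rho^2$ comes from the unordered lists, and the other from the corrections $\phi$ and $\psi$. At equal rates and as $R\to\infty$, the limits compare as follows.

| Setting | Optimal distortion | Bits saved per entry by each encoder | Saving at $\rho=0.99$ |
|---|---|---|---|
| Independent, any shape [3] | $2\cdot2^{-2R}$ | $0$ | not applicable |
| Correlated, wide | $2(1-\rho^2)^{1/2}\,2^{-2R}$ | $\frac14\log\frac1{1-\rho^2}$ | $1.41$ |
| Correlated, tall | $2(1-\rho^2)^{2}\,2^{-2R}$ | $\log\frac1{1-\rho^2}$ | $5.65$ |

## V. Conclusions

We determined the high-resolution distortion of distributed matrix multiplication for tall matrices with smooth i.i.d. rows. We also determined the distortion at every sum rate for wide elementwise Gaussian matrices. For tall matrices, the optimum is reached by discarding the order of row segments, which the product does not depend on, and adding local corrections. For wide matrices, reproducing the factors and multiplying them is already optimal, up to time sharing.

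Several questions remain open. The first is the tall limit at moderate rates, where Proposition 1 gives only an upper bound. The second is the limit at a fixed aspect ratio, including square matrices. Finally, the batches in Lemma 1 are exponentially large in the segment length. We do not know whether the tall constant can be reached when $m$ grows only polynomially with $l$.
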